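# Regularized learning in games with ties: Who learns, who never does, and at what rate

Claude

*Autonomous unpublished manuscript*

## Abstract

We study "follow the regularized leader" with bandit feedback in finite games that have payoff ties. The learning rate is constant, exploration decays as $n^{-r}$, and each player's payoffs have a fixed sign. We first determine the possible limits of play, with no genericity assumption. They are exactly the pure equilibria whose ties are all broken favorably by at most $\kappa$ simultaneous trembles, where $\kappa$ is the largest integer with $(2\kappa+1)r<1$. We also find the exact rate of convergence. We then describe the global behavior of two-action potential games with weakly dominant actions. Almost surely, the players split into learners, who converge to their dominant action, and a *maximal dispensable set* of players, who oscillate forever. In a vote with quota $q$ among $N$ like-minded voters, exactly $\min\{N,q+\kappa\}$ learn how to vote. In Pigou's network, all drivers learn if $r<1/3$, and all but exactly one learn if $r\ge1/3$.

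## 1 Introduction

Selten [19] proposed to settle ties between actions by asking which one does best when the other players occasionally make mistakes. Bandit algorithms make such mistakes by design, because they must keep sampling every action. However, the rarer these samples are, the noisier the resulting payoff estimates become. This raises a natural question: *Do the trembles of a bandit algorithm break ties? And, when they are too weak to do so, who ends up learning?*

Our starting point is the work of Giannou, Vlatakis-Gkaragkounis and Mertikopoulos [11]. They showed that regularized learning converges locally to *strict* Nash equilibria, at a rate determined by the regularizer and the learning rate. The exploration exponent does not appear in this rate.

One of their two benchmarks is Pigou's network, in which $N=1000$ drivers choose between a road with latency $1$ and a road with latency $\ell/N$, where $\ell$ is its load. The second road is dominant, but only weakly: when everyone takes it, both roads have latency $1$. This equilibrium is therefore not strict, and the theorem of [11] does not cover it. Moreover, the exploration schedule reported in their experiments, $\varepsilon_n\propto n^{-1/3}$, turns out to be exactly critical for this game.

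**Our contributions.** We analyze the bandit model of [11] with a constant learning rate and exploration $\varepsilon_n\propto n^{-r}$, for every regularizer satisfying the assumptions of that paper. The answer depends on a single integer,

$$\kappa=\max\{k\ge0:(2k+1)r<1\},\tag{1}$$

which counts the simultaneous trembles whose effect the algorithm can detect.

1. *Limits and rates.* The possible limits of play are exactly the equilibria that become strict under uniform trembles, at order at most $\kappa$. A tie of order $k$ is resolved at rate $\phi(-\Theta(n^{1-kr}))$, where $\phi$ is the rate function of [11]. Thus the exploration exponent selects an equilibrium refinement, with transitions at $r=1/3,1/5,1/7,\dots$

2. *Who learns.* In two-action potential games with weakly dominant actions, we give an almost sure description of play from every initialization. The players who fail to learn form a maximal set whose actions do not affect the potential, even if $\kappa$ other players tremble. Every such set occurs with positive probability. For $r\ge1/3$, this yields minimal winning coalitions in voting games and maximal independent sets in network games.

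**Related work.** The equivalence between stability and strictness was established for generic games in [8, 10]. Bandit convergence rates are known for strict equilibria [4, 11, 16] and for sets that are closed under better replies [3]. In all these rate results, leaving the target has a positive cost. Abbadi, Laraki and Mertikopoulos [1] study setwise stability, allowing for ties, under deterministic continuous-time dynamics.

The closest study of stochastic limits without genericity is by d'Andrea, Gensbittel and Renault [5]. They consider exponential weights with a constant learning rate, full payoff vectors and no exploration. They obtain a necessary condition on limits and leave the bandit case open.

The idea that noise selects among non-strict equilibria is classical [14, 15, 19]. Designed perturbations have been used to reach perfect equilibria of zero-sum games [2], and an initial exploration phase has been used to obtain truthful bidding [6]. For a single learner, EXP3 is known to be unstable among exactly tied arms [12]. The exponent $1/3$ comes from a familiar balance between exploration and variance, and it also appears in last-iterate lower bounds for zero-sum games [7]. We know of no earlier characterization of the limits of bandit regularized learning in games with ties, or of the set of players who learn.

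## 2 Preliminaries

**Finite games.** Each player $i\in\mathcal N=\{1,\dots,N\}$ has a finite action set $\mathcal A_i$, of size $A_i\ge2$, and a payoff function $u_i$, extended multilinearly to mixed profiles. We write $v_{i\alpha}(x)=u_i(\alpha;x_{-i})$ and identify pure profiles with vertices of the strategy space.

**Ties and trembles.** For a pure profile $a$, let $a^\varepsilon$ be the mixed profile with $a_i^\varepsilon=(1-\varepsilon)a_i+\varepsilon\,\mathrm{unif}(\mathcal A_i)$. A *deviation* is a pair $(i,\beta)$ with $\beta\ne a_i$. Its cost against $a^\varepsilon$ is a polynomial in $\varepsilon$ of degree less than $N$:

$$v_{ia_i}(a^\varepsilon)-v_{i\beta}(a^\varepsilon)=c_{i\beta}\,\varepsilon^{k_{i\beta}}+O(\varepsilon^{k_{i\beta}+1}),\qquad c_{i\beta}\neq0.\tag{2}$$

If the polynomial vanishes identically, we set $k_{i\beta}=\infty$ and $c_{i\beta}=0$.

We call $a$ *tremble-strict* if every $c_{i\beta}$ is positive, and we call $\max k_{i\beta}$ its *order*. Tremble-strict profiles are perfect equilibria, and those of order $0$ are the strict equilibria. The use of uniform trembles follows Harsanyi and Selten [14].

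**Pivot games.** When $\mathcal A_i=\{0,1\}$ for all $i$, we identify a profile with the set $T$ of players who choose action $1$. For $i\notin T$, put $\Delta_i(T)=u_i(T)-u_i(T\cup i)$. We call the game a *pivot game* if there is a nondecreasing set function $\Phi$ such that

$$\operatorname{sgn}\Delta_i(T)=\operatorname{sgn}\big[\Phi(T\cup i)-\Phi(T)\big]\qquad\text{for all }i\notin T.$$

In other words, the game has an ordinal potential [17], and action $0$ is never worse than action $1$.

Player $i$ is *pivotal at* $T$ if $\Delta_i(T)>0$. For $W\subseteq\mathcal N$, let

$$k_i(W)=\min\{|T\setminus W|: i\text{ is pivotal at }T\},\qquad \min\varnothing=\infty .$$

This is the number of players outside $W$ who must tremble before the choice of $i$ matters. Given $\kappa$, we call $W$ *dispensable* if

$$\Phi(W\cup S)=\Phi(S)\quad\text{for all }S\subseteq\mathcal N\setminus W\text{ with }|S|\le\kappa.\tag{3}$$

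The empty set is always dispensable. "Maximal" refers to inclusion.

## 3 Regularized learning

Starting from a deterministic score profile $Y_1$, the players follow

$$X_{i,n}=Q_i(Y_{i,n}),\qquad Y_{i,n+1}=Y_{i,n}+\gamma V_{i,n},\tag{FTRL}$$

with an arbitrary constant learning rate $\gamma>0$.

**3.1. The choice map.** As in [11], $Q_i(y)$ maximizes $\langle y,x\rangle-\sum_\alpha\theta_i(x_\alpha)$ over the simplex. The kernel $\theta_i$ is continuous on $[0,1]$ and twice differentiable on $(0,1]$, with $\inf\theta_i''>0$.

The *rate function* $\phi_i$ is the inverse of $\theta_i'$, extended by $0$ below $\theta_i'(0^+)$ and by $1$ above $\theta_i'(1)$. For the entropic kernel, $\phi_i(-z)=e^{-z-1}$ for $z\ge0$. For non-steep kernels, such as the Euclidean one, $\theta_i'(0^+)$ is finite and $\phi_i(-z)=0$ for large $z$.

**3.2. The feedback model.** We use Model 2 of [11]. In round $n$, the players independently draw actions $\alpha_{i,n}$ from $\hat X_{i,n}=(1-\varepsilon_n)X_{i,n}+\varepsilon_n\mathrm{unif}(\mathcal A_i)$ and set

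$$V_{i\alpha,n}=\frac{\mathbb 1\{\alpha_{i,n}=\alpha\}}{\hat X_{i\alpha,n}}\,u_i(\alpha_n).\tag{IWE}$$

We write $\mathcal F_n$ for the history before this draw. Two assumptions are in force throughout:

- **(A1)** $\varepsilon_n=\varepsilon_1n^{-r}$, with $\varepsilon_1\in(0,1]$ and $r\in(0,1)$.
- **(A2)** Each $u_i$ is either everywhere positive (gains) or everywhere negative (costs).

Any game satisfies (A2) after a shift of payoffs. The assumption matters because (IWE) is not shift-invariant, and payoffs equal to zero can suppress its variance.

## 4 Analysis & Results

**4.1. Statement and discussion of the main results.** Our first theorem concerns arbitrary finite games.

**Theorem 1.** *Assume (A1) and (A2), and fix any initialization.*

1. *Almost surely, if $X_n$ converges, its limit is a tremble-strict profile of order at most $\kappa$.*
2. *Every such profile $a$ is the limit with positive probability. This probability tends to $1$ as the initial gaps $Y_{ia_i,1}-Y_{i\beta,1}$ all tend to infinity.*
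3. *Almost surely on $\{X_n\to a\}$, every deviation satisfies*
$$X_{i\beta,n}=\phi_i\Big(-(1+o(1))\,\gamma\,c_{i\beta}\sum_{m\le n}\varepsilon_m^{\,k_{i\beta}}\Big).\tag{4}$$

**Corollary 1.** *If $r\ge1/3$, the possible limits are exactly the strict equilibria. If $r<1/(2N-1)$, they are exactly the tremble-strict profiles. With non-steep regularizers, the limit is reached in finitely many rounds.*

For $k_{i\beta}=0$, the rate (4) has the form found in [11]. At a tie it depends on $r$: for example, the entropic rate is $\exp(-\Theta(n^{1-k_{i\beta}r}))$. As in [11], rates refer to $X_n$, which differs from $\hat X_n$ by $O(\varepsilon_n)$.

When no profile meets the criterion of Theorem 1, play almost surely has no limit. Our second theorem says what happens instead in pivot games.

**Theorem 2.** *Assume (A1) and (A2), and fix any initialization in a pivot game. Almost surely, there is a maximal dispensable set $W$ with the following properties.*

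1. *Every player $i\notin W$ converges to the dominant action. More precisely, $k_i(W)\le\kappa$ and*
$$X_{i1,n}=\phi_i\big(-n^{\,1-k_i(W)r+o(1)}\big).$$
2. *For every $T\subseteq W$, there are times $m_j\to\infty$ such that $X_n$ tends to the pure profile $T$ uniformly over $n\in[m_j,2m_j]$.*

*Moreover, every maximal dispensable set occurs with positive probability.*

Part 2 shows that the failure to learn is substantial. Infinitely often, all members of $W$ favor their dominated actions for a stretch as long as the entire preceding history. The regularizers and the value of $\gamma$ have no effect on which sets $W$ can occur.

The potential cannot be dropped from Theorem 2.

**Proposition 1.** *Let $N=3$ and $u_i(T)=2-\mathbb 1\{i\in T,\ i+1\in T\}$, with indices modulo $3$. Action $0$ is weakly dominant for everyone. Nevertheless, if $r\ge1/3$, then almost surely no player's strategy converges.*

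**4.2. Sketch of proof and main techniques.** Complete proofs are in the appendices. Put

$$\rho=\frac{1-r}2,\qquad\sigma_n=n^{1-\rho},\qquad\text{so that}\qquad\kappa r<\rho\le(\kappa+1)r.\tag{5}$$

**Step 1.** By round $n$, a score difference has accumulated noise of order $\sigma_n$. A payoff advantage that requires $k$ trembles has contributed a drift of order $n^{1-kr}$. By (5), this drift outgrows the noise exactly when $k\le\kappa$.

**Step 2.** This comparison does not by itself rule out other limits. Players who approach a profile slowly deviate more often than exploration prescribes, and they could sustain one another in this way. We exclude this by a bootstrap, which shows that any convergent trajectory has $\|X_n-a\|=O(n^{-\rho})$.

**Step 3.** In a pivot game, we show that the noise moves the scores in every joint direction, for a long stretch, within every late window $[t,t^{1+o(1)}]$. Thus the members of a dispensable set repeatedly deviate together. Each such episode gives the players it makes pivotal a lead that lasts until the next episode.

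**Step 4.** If the set is not maximal, some other player receives too little signal. With probability bounded below, one such player joins it. After at most $N$ enlargements the set is maximal, and Lévy's zero–one law makes the conclusion almost sure.

## 5 Examples

**Pigou's network.** Let $N\ge2$, let action $0$ be the road with latency $\ell/N$, and let payoffs be minus latencies. Then $\Delta_i(T)=|T|/N$, and we may take $\Phi(T)=\binom{|T|}2$. If $\kappa\ge1$, only the empty set is dispensable. If $\kappa=0$, the maximal dispensable sets are the singletons.

**Corollary 2.** *In Pigou's network, the following holds almost surely. If $r<1/3$, all drivers converge to the dominant road at rate $\phi_i(-\Theta(n^{1-r}))$. If $r\ge1/3$, exactly one driver oscillates forever, and the other $N-1$ converge at rate $\phi_i(-n^{1+o(1)})$.*

With $N=1000$ and $r=1/3$, then, 999 drivers attain the exponent of a strict equilibrium, and they do so because the last driver never settles. Her visits to the constant road make the other road strictly better for everyone else. The others then almost stop using the constant road, which leaves her nearly indifferent.

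**Voting.** Suppose all voters want a proposal to pass, and action $0$ is a vote in favor. The voting rule is monotone and passes the proposal under unanimous support. Let $\Phi$ be the indicator that the proposal fails.

For $\kappa=0$, a set is dispensable exactly when its complement is winning. Under a quota of $q\in\{1,\dots,N\}$ votes, $\Phi(T)=\mathbb 1\{|T|>N-q\}$. A nonempty set $W$ is then dispensable exactly when $|W|\le N-q-\kappa$.

**Corollary 3.** *If $r\ge1/3$, the voters who learn to vote in favor almost surely form a minimal winning coalition. Under a quota $q$, for any $r\in(0,1)$, their number is almost surely $\min\{N,q+\kappa\}$.*

This resembles Riker's size principle [18], although here there is no bargaining and no prize to divide.

**Networks.** On a graph, let each player pay $1$. A player who chooses action $1$ also pays $1$ for each neighbor who does the same. Then $\Phi(T)$ counts the edges inside $T$. For $r\ge1/3$, the players who never learn almost surely form a maximal independent set.

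**Backward induction.** Consider a perfect-information game in which no player is indifferent between two terminal nodes, with one learner at each decision node. The cost (2) is the probability of reaching the node, multiplied by a nonzero continuation difference plus $O(\varepsilon)$. Hence the backward-induction profile is the only tremble-strict profile. Its order is the largest number of departures from it needed to reach a decision node. In a centipede game with $d$ nodes, play therefore converges with positive probability if and only if $r<1/(2d-1)$.

## 6 Concluding remarks

Near a strict equilibrium, the exploration exponent does not affect the rate of convergence of $X_n$. In the presence of ties, it determines the rate, the possible limits and the number of players who learn. Our results assume a constant learning rate and a common exploration schedule, and Theorem 2 assumes two actions per player. Removing these restrictions remains open, as does computing the probability of each maximal dispensable set.

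## References

[1] O. Abbadi, R. Laraki, P. Mertikopoulos. What preferences can—and cannot—predict in multi-agent online learning. arXiv:2608.13810, 2026.

[2] M. Bernasconi, A. Marchesi, F. Trovò. Last-iterate convergence to trembling-hand perfect equilibria. arXiv:2208.08238, 2022.

[3] V. Boone, P. Mertikopoulos. The equivalence of dynamic and strategic stability under regularized learning in games. NeurIPS, 2023.

[4] J. Cohen, A. Héliou, P. Mertikopoulos. Learning with bandit feedback in potential games. NeurIPS, 2017.

[5] M. d'Andrea, F. Gensbittel, J. Renault. Games played by exponential weights algorithms. arXiv:2407.06676, 2024.

[6] Z. Feng, G. Guruganesh, C. Liaw, A. Mehta, A. Sethi. Convergence analysis of no-regret bidding algorithms in repeated auctions. AAAI, 2021.

[7] C. Fiegel, P. Ménard, T. Kozuno, M. Valko, V. Perchet. The harder path: Last iterate convergence for uncoupled learning in zero-sum games with bandit feedback. arXiv:2604.16087.

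[8] L. Flokas, E. V. Vlatakis-Gkaragkounis, T. Lianeas, P. Mertikopoulos, G. Piliouras. No-regret learning and mixed Nash equilibria: They do not mix. NeurIPS, 2020.

[9] D. Freedman. On tail probabilities for martingales. *Ann. Probab.* 3, 1975.

[10] A. Giannou, E. V. Vlatakis-Gkaragkounis, P. Mertikopoulos. Survival of the strictest: Stable and unstable equilibria under regularized learning with partial information. COLT, 2021.

[11] A. Giannou, E. V. Vlatakis-Gkaragkounis, P. Mertikopoulos. The convergence rate of regularized learning in games: From bandits and uncertainty to optimism and beyond. NeurIPS, 2021.

[12] B. Halder, I. Sengupta, K. Chowdhury, S. Praharaj, K. Khamaru. Stabilizing bandits using regularization: Precise regret and a quantitative central limit theorem. arXiv:2603.10184, 2026.

[13] P. Hall, C. C. Heyde. *Martingale Limit Theory and Its Application.* Academic Press, 1980.

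[14] J. Harsanyi, R. Selten. *A General Theory of Equilibrium Selection in Games.* MIT Press, 1988.

[15] S. Hart. Evolutionary dynamics and backward induction. *Games Econ. Behav.* 41, 2002.

[16] K. Lotidis, A. Giannou, P. Mertikopoulos, N. Bambos. Accelerated regularized learning in finite N-person games. NeurIPS, 2024.

[17] D. Monderer, L. Shapley. Potential games. *Games Econ. Behav.* 14, 1996.

[18] W. Riker. *The Theory of Political Coalitions.* Yale University Press, 1962.

[19] R. Selten. Reexamination of the perfectness concept for equilibrium points in extensive games. *Int. J. Game Theory* 4, 1975.

[20] W. Stout. A martingale analogue of Kolmogorov's law of the iterated logarithm. *Z. Wahrsch. Verw. Gebiete* 15, 1970.

[21] D. Stroock, S. R. S. Varadhan. On the support of diffusion processes with applications to the strong maximum principle. *Proc. Sixth Berkeley Symposium*, 1972.

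## A Martingale estimates

The letters $c,C,p$ denote positive constants that may change from line to line. Bounds on conditional probabilities are uniform over histories. In almost sure asymptotic statements, implied constants may be random. We put $g=\gamma\min|u_i|>0$ and $\bar g=\gamma\max|u_i|$, taken over all players and profiles.

For two actions $\alpha\ne\beta$ of player $i$, let $z_n=Y_{i\alpha,n}-Y_{i\beta,n}$. Since (IWE) is unbiased,

$$z_{n+1}-z_n=d_n+\xi_n,\qquad d_n=\gamma\big[v_{i\alpha}(\hat X_n)-v_{i\beta}(\hat X_n)\big],\qquad\mathbb E[\xi_n\mid\mathcal F_n]=0.$$

Directly from (IWE),

$$|\xi_n|\le Cn^r,\qquad g^2/\hat X_{i\beta,n}-C\le\mathbb E[\xi_n^2\mid\mathcal F_n]\le Cn^r.\tag{6}$$

The lower bound also holds with $\alpha$ in place of $\beta$. We write $M_n=\sum_{m<n}\xi_m$.

**Lemma A.1.** *Let $\xi_n$ be martingale differences satisfying the two upper bounds in (6).*

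*(a) We have $\mathbb P(\max_{n\le t\le n'}|M_t-M_n|\ge\lambda\mid\mathcal F_n)\le C\sigma_{n'}^2/\lambda^2$.*

*(b) Given $\mathcal F_n$, with probability $1-o(1)$, we have $|M_t-M_n|\le\sigma_t\log t$ for all $t\ge n$. In particular, $M_n=O(\sigma_n\log n)$ almost surely.*

*Suppose in addition that $\mathbb E[\xi_n^2\mid\mathcal F_n]\ge cn^r$ for all large $n$.*

*(c) There is $c_1>0$ such that, for large $n$ and $n^r\le\ell\le n$,*
$$\mathbb P\big(M_{n+\ell}-M_n\le-c_1\sqrt{\ell n^r}\,\big|\,\mathcal F_n\big)\ge c_1 .$$

*(d) Almost surely, $\liminf M_n/\sigma_n=-\infty$.*

*Proof.* Part (a) is Doob's inequality, since $\sigma_n^2=n^{1+r}$.

For (b), we use Freedman's inequality [9]. A martingale with increments bounded by $B$ and total conditional variance at most $v$ moves by $\lambda$ or more with probability at most $2\exp(-\lambda^2/(2v+2B\lambda))$. Since $t^r\log t=o(\sigma_t)$, the bound in (b) fails at time $t$ with probability at most $2\exp(-c\log^2t)$. This is summable.

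For (c), let $Z=M_{n+\ell}-M_n$ and $v=\ell n^r$, and condition on $\mathcal F_n$. Then $\mathbb EZ^2\asymp v$. Rosenthal's inequality [13] bounds $\mathbb EZ^4$ by a constant times the second moment of the total conditional variance plus $\sum\mathbb E\xi_m^4$. Hence $\mathbb EZ^4\le C(v^2+\ell n^{3r})\le Cv^2$. By Hölder's inequality,
$$\mathbb EZ^-=\tfrac12\mathbb E|Z|\ge\tfrac12(\mathbb EZ^2)^{3/2}(\mathbb EZ^4)^{-1/2}\ge c\sqrt v .$$
The Paley–Zygmund inequality for $Z^-$ gives the claim.

For (d), the total conditional variance $s_n^2$ is of order $\sigma_n^2$, and the increments are uniformly $o(s_n/\sqrt{\log\log s_n})$. Under these conditions, Stout's theorem [20] gives $\liminf M_n/\sqrt{2s_n^2\log\log s_n^2}=-1$. ∎

**Lemma A.2.** *Suppose $A_n\in\mathcal F_n$, $B_n\in\mathcal F_\infty$, and $\mathbb P(B_n\mid\mathcal F_n)\ge p$ on $A_n$ for all large $n$. Almost surely, if $A_n$ occurs infinitely often, then so does $A_n\cap B_n$.*

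*Proof.* Fix $n_0$ and let $B=\bigcup_{n\ge n_0}(A_n\cap B_n)$. If $A_n$ occurs infinitely often, then $\limsup\mathbb P(B\mid\mathcal F_n)\ge p$. By Lévy's zero–one law, $\mathbb P(B\mid\mathcal F_n)\to\mathbb 1_B$, so $B$ occurs. ∎

## B Properties common to all regularizers

For $z\ge0$, let $\psi(z)=\max_i\phi_i(\theta_i'(1)-z)$.

**Lemma B.1.** *The function $\psi$ is nonincreasing and integrable, so $z\psi(z)\to0$ as $z\to\infty$. Let $x=Q_i(y)$ and $z=y_\alpha-y_\beta$. If $z\ge0$, then $x_\beta\le\min\{x_\alpha,\psi(z)\}$. If $x_\alpha,x_\beta>0$, then $z=\theta_i'(x_\alpha)-\theta_i'(x_\beta)$.*

*Proof.* If $x_\beta>0$, moving mass from $\beta$ to $\alpha$ cannot improve the objective defining $Q_i$. Thus $\theta_i'(x_\beta)\le\theta_i'(x_\alpha)-z$. This inequality and its symmetric version give the claims about $x$. Finally,
$$\int_0^\infty\phi_i(\theta_i'(1)-z)\,dz=\int_0^1[\theta_i'(1)-\theta_i'(x)]\,dx,$$
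which is finite because $\theta_i$ is continuous at $0$. ∎

The next lemma says that a converging player must keep a lead comparable to the largest jump of the estimator.

**Lemma B.2.** *Almost surely, if $X_{i,n}$ converges, its limit is a pure action $\alpha$. In that case, for every $\beta\ne\alpha$, the gap $z_n=Y_{i\alpha,n}-Y_{i\beta,n}$ satisfies $\liminf\varepsilon_nz_n>0$. Consequently, $X_{i\beta,n}=o(\varepsilon_n)$.*

*Proof.* Every action is played infinitely often, because $\sum\varepsilon_n=\infty$. Each play of $\alpha$ changes $z_n$ by at least $g$. If both $\alpha$ and $\beta$ had positive limiting probability, $z_n$ would converge by Lemma B.1. So the limit is pure.

Fix small constants $\eta\le1/4$ and $\delta>0$, and put $\psi_\eta=\min\{\eta,\psi\}$. Call a round $m$ *good* if $X_{i\alpha,m}\ge1-\eta$. In a late good round,
$$z_m>0,\qquad \hat X_{i\alpha,m}\ge\tfrac12,\qquad \hat X_{i\beta,m}\le\psi_\eta(z_m)+\varepsilon_m .$$
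We claim that, if $n$ is large and $z_n\le\delta/\varepsilon_n$, then some round $m\ge n$ fails to be good with conditional probability at least $p$. Given the claim, Lemma A.2 shows that $z_n>\delta/\varepsilon_n$ eventually on $\{X_{i,n}\to\alpha\}$. Lemma B.1 then gives the last assertion.

*Gains.* With probability at least $p$, action $\beta$ is played in some round $m\in[n,n+\delta/\varepsilon_n]$. If all rounds from $n$ to $m$ are good, then $z_m\le(1+2\bar g)\delta/\varepsilon_n$. For small $\eta$ and $\delta$, it follows that
$$z_m\hat X_{i\beta,m}\le\sup_{z\ge0}z\psi_\eta(z)+(1+2\bar g)\delta<g .$$
Then $z_{m+1}\le z_m-g/\hat X_{i\beta,m}<0$, so round $m+1$ is not good.

*Costs.* Let $\tau$ be the first round from $n$ on that is not good, and let $\tau_\beta<\infty$ be the first in which $\beta$ is played. Let $I=\{m\ge n:m<\tau,\ m\le\tau_\beta\}$, and note that $\{m\in I\}\in\mathcal F_m$. Conditionally on $\mathcal F_n$,
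$$\mathbb P(\tau_\beta<\tau)=\mathbb E\sum_{m\in I}\hat X_{i\beta,m}\le2\,\mathbb E\sum_{m\in I}\big(\psi_\eta(z_m)+\varepsilon_n\big)\mathbb 1\{\alpha_{i,m}=\alpha\}.$$
Until $\beta$ is played, $z$ never increases, and each play of $\alpha$ lowers it by at least $g$. The values $z_m$ that contribute to the last sum are therefore $g$-separated points of $(0,\delta/\varepsilon_n]$. The sum is at most $\sum_{j\ge0}\psi_\eta(jg)+\varepsilon_n+\delta/g$. This is below $1/4$ for small $\eta,\delta$ and large $n$. Hence $\tau\le\tau_\beta<\infty$ with probability at least $1/2$. ∎

## C Proof of Theorem 1

By Lemma B.2, only pure limits can occur. Fix a pure profile $a$ and let $E=\{X_n\to a\}$. For each deviation $(i,\beta)$, put $z_n=Y_{ia_i,n}-Y_{i\beta,n}$ and $k=k_{i\beta}$, and let $D(\varepsilon)$ be the polynomial (2). Since payoffs are Lipschitz,

$$d_n=\gamma D(\varepsilon_n)+O(\|X_n-a\|).\tag{7}$$

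*Proof of parts 1 and 3.* Assume $\mathbb P(E)>0$. Define $\tilde\xi_n=\xi_n$ if $\hat X_{i\beta,n}\le2\varepsilon_n$. Otherwise, let $\tilde\xi_n=\pm n^{r/2}$ according to an independent fair coin, which we add to the filtration. By (6), all parts of Lemma A.1 apply to the resulting martingale $\tilde M$. By Lemma B.2, $\tilde\xi_n=\xi_n$ eventually on $E$.

Let $H(s)$ be the statement that, almost surely on $E$, $\liminf z_n/n^s>0$ for every deviation. Lemma B.2 gives $H(r)$. By Lemma B.1, $H(s)$ implies that $\|X_n-a\|=O(n^{-s})$ on $E$.

**Claim.** *If $r\le s<\rho$, then $H(s)$ implies $H(s+r/2)$.*

Consider first a deviation with $kr<s$. By (7) and Lemma A.1(b), on $E$,
$$z_n=(1+o(1))\,\gamma c_{i\beta}\sum_{m\le n}\varepsilon_m^k.\tag{8}$$
Since $z_n$ is eventually positive on $E$, we get $c_{i\beta}>0$ and $z_n\asymp n^{1-kr}$. This suffices, because $1-kr>1-\rho=\rho+r>s+r/2$.

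Now let $kr\ge s$, so that $d_n=O(n^{-s})$ on $E$. Put $\ell=\lceil n^{2s}\rceil$, which lies in $[n^r,n]$, and define
$$A_n=\{z_n\le\tfrac12c_1n^{s+r/2}\},\qquad B_n=\{\tilde M_{n+\ell}-\tilde M_n\le-c_1n^{s+r/2}\}.$$
By Lemmas A.1(c) and A.2, if $A_n$ occurs infinitely often, so does $A_n\cap B_n$. On $E$, at all late such times,
$$z_{n+\ell}\le-\tfrac12c_1n^{s+r/2}+O(n^s)<0 .$$
This is impossible, so $A_n$ occurs only finitely often on $E$. The claim follows.

After finitely many applications of the claim, $H(s)$ holds for some $s\ge\rho$. Therefore, on $E$,
$$z_n=\gamma\sum_{m<n}D(\varepsilon_m)+\tilde M_n+O(\sigma_n).$$
If $k>\kappa$, the sum is $O(\sigma_n)$ by (5). Lemma A.1(d) then makes $z_n$ negative infinitely often, a contradiction. Hence $k\le\kappa$, so $kr<\rho$ and (8) holds. This forces $c_{i\beta}>0$, which proves part 1.

For a steep kernel, (4) follows from (8) and the identity $\theta_i'(X_{i\beta,n})=\theta_i'(X_{ia_i,n})-z_n$. For a non-steep kernel, both sides of (4) are eventually zero. ∎

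*Proof of part 2.* Let $a$ be tremble-strict of order at most $\kappa$. Using (5), fix
$$b\in(1-\rho,\,1-\kappa r),\tag{9}$$
and note that $b>1/2>\kappa r$. Suppose that $n$ is large, that all gaps satisfy $z_n\ge2n^b$, and that the event of Lemma A.1(b) holds for every deviation.

We show by induction that all gaps satisfy $z_t\ge t^b$ for $t\ge n$. If this holds for $m\in[n,t)$, then $\|X_m-a\|\le Cm^{-b}$ in those rounds. By (7),
$$d_m\ge cm^{-\kappa r}\ge2\big[(m+1)^b-m^b\big].$$
Thus $z_t\ge2t^b-\sigma_t\log t\ge t^b$. It follows that $\mathbb P(E\mid\mathcal F_n)\ge1-o(1)$ whenever all gaps are at least $2n^b$.

It remains to reach such a state. With positive probability, during the first $n-1$ rounds every player with gains plays $a_i$, and every player with costs cycles through her other actions. Then $z_n\ge z_1+g\lfloor(n-1)/A_i\rfloor\ge2n^b$ for large $n$. Finally, for fixed $n$, the inequality $z_n\ge2n^b$ holds surely once the initial gaps are large enough, because the first $n$ increments are bounded. ∎

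## D Proof of Theorem 2

Write $z_{i,n}=Y_{i0,n}-Y_{i1,n}$ and $\hat x_{i,n}=\hat X_{i1,n}$. Let $M_n=(M_{i,n})_i$ be the vector of martingale parts. The drifts are nonnegative:

$$d_{i,n}=\gamma\sum_{T\not\ni i}\Delta_i(T)\prod_{j\in T}\hat x_{j,n}\prod_{j\notin T\cup i}(1-\hat x_{j,n})\ge0.\tag{10}$$

### D.1. Dispensable sets

**Lemma D.1.** *(a) A set $W$ is dispensable if and only if $k_i(W)>\kappa$ for all $i\in W$. In particular, subsets of dispensable sets are dispensable.*

*Now let $W$ be dispensable and $i\notin W$.*

*(b) The set $W\cup i$ is dispensable if and only if $k_i(W)>\kappa$.*

*(c) If $k_i(W)\le\kappa$, then $i$ is pivotal at $W\cup S$ for some $S$ disjoint from $W$ with $|S|=k_i(W)$.*

*Proof.* (a) By monotonicity, (3) says that $\Phi$ is constant on the sets between $S$ and $W\cup S$. Equivalently, no member of $W$ is pivotal at any $T$ with $T\setminus W=S$. The statement about subsets follows because $k_i(W)$ is nonincreasing in $W$.

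(b) Necessity follows from $k_i(W\cup i)=k_i(W)$. Conversely, let $S$ avoid $W\cup i$, with $|S|\le\kappa$. If $k_i(W)>\kappa$, then $i$ is not pivotal at $W\cup S$. Hence $\Phi(W\cup i\cup S)=\Phi(W\cup S)=\Phi(S)$.

(c) Let $T$ attain $k_i(W)$, and put $S=T\setminus W$. Then
$$\Phi(W\cup S\cup i)\ge\Phi(T\cup i)>\Phi(T)\ge\Phi(S)=\Phi(W\cup S).\qquad∎$$

For dispensable $W$, split the other players into
$$L(W)=\{i:k_i(W)\le\kappa\},\qquad U(W)=\mathcal N\setminus(W\cup L(W)).$$
By Lemma D.1, $W$ is maximal exactly when $U(W)=\varnothing$.

Suppose that $t$ is large and $z_{j,t}\ge t^r$ for all $j\notin W$. Lemma B.1 gives $\hat x_{j,t}\le\varepsilon_t$ for these players. By (10),
$$d_{i,t}\le Ct^{-k_i(W)r}\qquad\text{for all }i.\tag{11}$$
Suppose also that $z_{j,t}\le0$ for all $j\in W$, so that $\hat x_{j,t}\ge1/2$ on $W$. Keeping only the term of (10) provided by Lemma D.1(c), we obtain
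$$d_{i,t}\ge ct^{-k_i(W)r}\qquad\text{for all }i\in L(W).\tag{12}$$

### D.2. The noise visits every direction

The next two lemmas hold in every two-action game with $\Delta_i\ge0$. The first is a discrete analogue of the support theorem for diffusions [21], and its last step is a standard barrier argument. The additional difficulty is that the noise weakens when a score gap is near zero.

**Lemma D.2.** *For $w\in\mathbb R^N$, let $\mathcal S_n(w)$ be the event that*
$$|M_{i,t}-M_{i,n}-(t/n-1)w_i\sigma_n|\le\sigma_n\quad\text{for all }i\text{ and all }t\in[n,4n].$$
*There is $p(w)>0$ such that $\mathbb P(\mathcal S_n(w)\mid\mathcal F_n)\ge p(w)$ for all large $n$.*

*Proof.* We condition on $\mathcal F_n$ throughout. Let $J=Cn^r$ bound all increments $\zeta_{i,t}=z_{i,t+1}-z_{i,t}$ with $t\le4n$. Call $t\in[n,4n)$ *degenerate* if $|z_{i,t}|\le J$ for some $i$.

*Degenerate rounds are rare.* Fix a player and drop her index. Let $f$ be the convex $C^1$ function that vanishes on $(-\infty,-2J]$, has $f''(z)=1/(1+|z|)$ on $(-2J,2J)$, and is affine on $[2J,\infty)$. Then $0\le f'\le C\log n$. Since the drift is nonnegative, $f(z_t)$ is a submartingale. Moreover, if $|z_t|\le J$, then
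$$\mathbb E[f(z_{t+1})-f(z_t)\mid\mathcal F_t]\ge\mathbb E\Big[\frac{\zeta_t^2}{2(1+|z_t|+|\zeta_t|)}\,\Big|\,\mathcal F_t\Big].$$

Let $q=\min\{\hat x_t,1-\hat x_t\}$. By Lemma B.1, $q\le\psi(|z_t|)+\varepsilon_t$, so $q(1+|z_t|)\le C$ when $|z_t|\le J$. With probability at least $q$, we have $|\zeta_t|\ge g/q$. The last display is therefore at least
$$\frac{g^2}{2\,[\,q(1+|z_t|)+g\,]}\ge c .$$

Let $\tau$ be the first $t\ge n$ with $z_t\ge h:=n^{1-\rho/2}$. By optional stopping, the expected number of rounds before $\tau\wedge4n$ with $|z_t|\le J$ is at most $C(h+3J)\log n=o(n)$. A return to $[-J,J]$ between $\tau$ and $4n$ requires $\max_{n\le t\le4n}|M_t-M_n|\ge(h-J)/2$, again because the drift is nonnegative. By Lemma A.1(a), this has probability $o(1)$. So the expected number of degenerate rounds is $o(n)$.

*The covariance in other rounds.* Put $\Sigma_t=n^{-r}\operatorname{Cov}(\xi_t\mid\mathcal F_t)$. For $i\ne j$, independence of the draws gives $\mathbb E[|\zeta_{i,t}\zeta_{j,t}|\mid\mathcal F_t]\le4\bar g^2$. Thus the off-diagonal entries of $\Sigma_t$ are $O(n^{-r})$. In a nondegenerate round, each player has an action of probability at most $\varepsilon_t$. By (6), $\Sigma_t\succeq cI$ in such rounds, and $\Sigma_t\preceq CI$ in all rounds.

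*The barrier.* Let $P_t=(M_t-M_n)/\sigma_n-(t/n-1)w$, and let $G(u)=(1-\|u\|_2^2)_+^4$. This function has bounded derivatives up to order three. The increments of $P_t$ have conditional third moments $O(n^{-1-\rho})$, so
$$\mathbb E[G(P_{t+1})-G(P_t)\mid\mathcal F_t]=n^{-1}\mathcal L_tG(P_t)+o(1/n),$$
where $\mathcal L_tG=-w\cdot\nabla G+\frac12\operatorname{tr}(\Sigma_t\nabla^2G)$. Inside the unit ball, with $e=1-\|u\|_2^2$,
$$\mathcal L_tG(u)=24e^2\,u^\top\Sigma_tu+e^3(8w\cdot u-4\operatorname{tr}\Sigma_t).$$
This is always at least $-C$. In nondegenerate rounds, it is at least $e^2(c-Ce)\ge-\lambda e^4=-\lambda G(u)$ for a suitable constant $\lambda$.

Let $\tau'$ be the exit time of $P_t$ from the open unit ball, and put $G_t=\mathbb E\,G(P_{t\wedge\tau'})$. Then $G_n=1$ and
$$G_{t+1}\ge(1-\lambda/n)G_t-(C/n)\,\mathbb P(t\text{ is degenerate})-o(1/n).$$
Hence $\mathbb P(\tau'>4n)\ge G_{4n}\ge\exp(-3\lambda)-o(1)$. ∎

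Write $t^+=t\exp(\sqrt{\log t})$, so that $t^+=t^{1+o(1)}$.

**Lemma D.3.** *For $K>0$, let $\mathcal R_n(K)$ be the event that both of the following hold.*

*(i) For all $i$ and all $t\ge n$, $|M_{i,t}-M_{i,n}|\le\sigma_t\log t$.*

*(ii) For every $t\ge n$ and $\omega\in\{\pm1\}^N$, there is an interval $[m,2m]\subseteq[t,t^+]$ such that $\omega_i(M_{i,s}-M_{i,n})\ge K\sigma_s$ for all $i$ and all $s\in[m,2m]$.*

*Then $\mathbb P(\mathcal R_n(K)\mid\mathcal F_n)=1-o(1)$.*

*Proof.* Property (i) is Lemma A.1(b). For (ii), fix $\omega$ and a power of two $t\ge n$. Put $t_j=t\lceil\log^3t\rceil^j$. At least $c\sqrt{\log t}/\log\log t$ indices $j\ge1$ satisfy $4t_j\le(t/2)^+$. Call such an index a *success* if the inequalities in (ii) hold on $[2t_j,4t_j]$.

Suppose the bound in (i) holds at time $4t_{j-1}$. By the spacing of the $t_j$, that bound is at most $\sigma_{t_j}$ for large $n$. Conditionally on $\mathcal F_{4t_{j-1}}$, Lemma A.1(a) gives $\|M_{t_j}-M_n\|_\infty\le C_1\sigma_{t_j}$ with probability at least $1/2$, for a constant $C_1$. If this is followed by $\mathcal S_{t_j}((4K+C_1+1)\omega)$, then $j$ is a success, because $\sigma_{4t_j}\le4\sigma_{t_j}$. So the conditional probability of success is at least a constant $p$.

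The probability that (i) holds and no index succeeds is therefore at most $\exp(-c\sqrt{\log t}/\log\log t)$. The sum of these bounds over $\omega$ and over powers of two $t\ge n$ is $o(1)$. Finally, for arbitrary $t'\ge n$, take the power of two $t\in[t',2t')$ and note that $[t,(t/2)^+]\subseteq[t',(t')^+]$. ∎

### D.3. Formation of a maximal dispensable set

Fix $b$ as in (9). Choose $C_0\ge1$ so that the following hold for large $n$ and all $n'\ge n$.

- **(N)** Given $\mathcal F_n$, with probability at least $1/2$, $\max_{n\le t\le n'}\|M_t-M_n\|_\infty\le C_0\sigma_{n'}$.
- **(D)** If (11) holds on $[n,n')$ and $k_i(W)>\kappa$, then $\sum_{n\le t<n'}d_{i,t}\le C_0\sigma_{n'}$.

These follow from Lemma A.1(a) and (5), respectively. Write $\mathcal R_n=\mathcal R_n(C_0+1)$.

For dispensable $W$, we define two kinds of times:

- Time $n$ is *$W$-ready* if $z_{i,n}\le10C_0\sigma_n$ on $W$, and $z_{i,n}\ge2\sigma_n$ off $W$.
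- Time $n$ is *$W$-locked* if $z_{i,n}\le0$ on $W$, $z_{i,n}\ge n^b$ on $L(W)$, and $z_{i,n}\ge4C_0\sigma_n$ on $U(W)$.

Both properties are $\mathcal F_n$-measurable. In the following claims, $n$ exceeds a deterministic threshold and probabilities are conditional on $\mathcal F_n$.

**Claim 1.** *From any history, there is an $\mathcal F_n$-measurable later time that is $\varnothing$-ready with probability at least $p$.*

*Proof.* Choose $n'\ge n$ with $\sigma_{n'}\ge\max_i|z_{i,n}|$. On the event in (N), all $z_{i,n'}\ge-2C_0\sigma_{n'}$. If $\mathcal S_{n'}(4C_0\mathbf 1)$ follows, then all $z_{i,4n'}\ge(10C_0-1)\sigma_{n'}\ge2\sigma_{4n'}$. ∎

**Claim 2.** *If $n$ is $W$-ready, then $4n$ is $W$-locked with probability at least $p$.*

*Proof.* Take $w_i=-15C_0$ on $W$ and $w_i=15C_0$ elsewhere, and work on $\mathcal S_n(w)$. Players outside $W$ have $z_{i,t}\ge\sigma_n\ge t^r$ throughout $[n,4n]$. They also have $z_{i,4n}\ge45C_0\sigma_n\ge4C_0\sigma_{4n}$.

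Thus (11) holds on $[n,4n]$. By (D), for $i\in W$ and $t\in[2n,4n]$,
$$z_{i,t}\le(10C_0+4C_0+1-15C_0)\sigma_n\le0 .$$
So (12) holds on $[2n,4n]$. It gives $z_{i,4n}\ge cn^{1-\kappa r}\ge(4n)^b$ for $i\in L(W)$. ∎

**Claim 3.** *Suppose that $n$ is $W$-locked and $\mathcal R_n$ holds. Suppose also that $z_{j,t}\ge t^r$ for all $j\in U(W)$ and $t\in[n,n']$, where $n'\le\infty$. Then $z_{i,t}\ge2\sigma_t$ for all $i\in L(W)$ and $t\in[n,n']$. For such $t$ exceeding $n^+$, we moreover have $z_{i,t}\ge t^{1-k_i(W)r-o(1)}$.*

*Proof.* For $t\le n^+$, property (i) gives $z_{i,t}\ge n^b-\sigma_t\log t\ge2\sigma_t$, because $b>1-\rho$.

For $t>n^+$, we use induction on $t$. By the induction hypothesis, (11) holds on $[n,t)$. By (D),
$$z_{j,s}\le C_0\sigma_s+M_{j,s}-M_{j,n}\qquad\text{for }j\in W\text{ and }s\in[n,t].\tag{13}$$
Let $t_0\ge n$ be the largest integer with $t_0^+<t$, so that $t_0=t^{1-o(1)}$. Apply property (ii) at $t_0$ with $\omega=-\mathbf 1$. Together with (13), it gives an interval $[m,2m]\subseteq[t_0,t)$ on which all members of $W$ have negative gaps. Summing (12) over this interval yields
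$$z_{i,t}\ge c\,t_0^{\,1-k_i(W)r}-\sigma_t\log t .$$
Both assertions follow, since $k_i(W)r\le\kappa r<\rho$. ∎

**Claim 4.** *If $n$ is $W$-locked and $U(W)\ne\varnothing$, there are $\mathcal F_n$-measurable $i\in U(W)$ and $n'\ge n$ such that $n'$ is $(W\cup i)$-ready with probability at least $1/4$.*

*Proof.* Let $i$ minimize $z_{i,n}$ over $U(W)$. The set $W\cup i$ is dispensable by Lemma D.1(b). Let $n'\ge n$ be the largest integer with $4C_0\sigma_{n'}\le z_{i,n}$, so that $z_{i,n}\le8C_0\sigma_{n'}$.

With probability at least $1/4$, both $\mathcal R_n$ and the event in (N) occur. All members of $U(W)$ then have gaps at least $3C_0\sigma_{n'}$ throughout $[n,n']$. By Claim 3, the members of $L(W)$ have gaps at least $2\sigma_t$ at each time $t$ of this interval. So (11) holds on $[n,n']$. By (N) and (D), every $j\in W\cup i$ has $z_{j,n'}\le10C_0\sigma_{n'}$. ∎

*Proof of Theorem 2.* Suppose first that $W$ is maximal, that $n$ is $W$-locked, and that $\mathcal R_n$ holds. Since $U(W)=\varnothing$, Claim 3 applies with $n'=\infty$. For $i\notin W$, it gives $z_{i,t}\ge t^{1-k_i(W)r-o(1)}$. In the other direction, (11) and property (i) give $z_{i,t}=O(t^{1-k_i(W)r})$. By Lemma B.1, part 1 of the theorem holds.

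For $j\in W$, inequality (13) holds for all $s\ge n$. Nonnegativity of the drift also gives $z_{j,s}\ge z_{j,n}+M_{j,s}-M_{j,n}$. Given $T\subseteq W$, apply property (ii) with $\omega=-1$ on $T$ and $\omega=1$ elsewhere. Along the resulting intervals, the gaps tend uniformly to $-\infty$ on $T$ and to $+\infty$ off $T$. So part 2 holds.

Now start from any history at a large time $n$. Apply Claim 1, and then Claims 2 and 4 alternately. Each application of Claim 4 enlarges $W$, so there are at most $N$ of them. At each stage we condition only on the history up to the ready or locked time just reached. With probability bounded below by a positive constant, we reach a time that is locked for a maximal dispensable set. From that time, the event of Lemma D.3 has conditional probability at least $1/2$.

Let $B$ be the event that parts 1 and 2 hold for some maximal dispensable set. We have shown that $\mathbb P(B\mid\mathcal F_n)\ge p$ for all large $n$. Lévy's zero–one law gives $\mathbb P(B)=1$.

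Finally, fix a maximal dispensable set $W$. By (A2), each player has one action that raises her gap by at least $g$ and one that lowers it by at least $g$, whatever the others do. With positive probability, the gaps fall on $W$ and rise off $W$ in each of the first $n-1$ rounds. For large $n$, time $n$ is then $W$-locked, because $b<1$. Hence $W$ occurs with positive probability. ∎

## E Proof of Proposition 1

Here $d_{i,n}=\gamma\hat x_{i+1,n}\ge0$, so Lemma D.3 applies. Almost surely, for each integer $K$, the event $\mathcal R_n(K)$ holds for some $n$. In particular, $\limsup z_{i,n}=\infty$ for every $i$. By Lemma B.2, the only possible limit of a player's strategy is therefore action $0$.

Suppose that player $1$ converges to action $0$. By Lemma B.2, $\hat x_{1,n}=O(n^{-r})$. Since $r\ge1/3$ means $r\ge\rho$, the cumulative drift of player $3$ is $O(\sigma_n)$. Choose $K$ larger than the implied constant. Property (ii) then shows that, for every large $t$, the gap $z_3$ is negative on some interval $[m,2m]\subseteq[t,t^+]$.

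On these intervals, the drift of player $2$ is at least $\gamma/2$. With property (i), this gives $z_{2,n}\ge n^{1-o(1)}$, so $\hat x_{2,n}=O(n^{-r})$. The cumulative drift of player $1$ is then $O(\sigma_n)$. By property (ii), with $K$ again large enough, $z_{1,n}$ is negative infinitely often. This contradicts her convergence to action $0$. The same argument applies to the other two players. ∎
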